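# Uniform conditional inference after selection by Akaike's information criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution of an estimator given the model chosen by Akaike's information criterion depends on unknown local parameters. We study this dependence for a fixed set of smooth likelihood models with a largest member, assuming independent observations, exponential moments and nonsingular information matrices. First, under the information identity, we prove that the smallest model is least favourable for the Wald ellipsoid when the models are nested or form an orthogonal tree. One critical value then gives uniform asymptotic conditional coverage, and no smaller one does. This can fail for correlated all-subsets selection and for linear combinations. Second, we let all models be misspecified, without a similarity assumption, and obtain a truncated normal approximation to the conditional distribution. For identically distributed observations, or a correct largest model, we construct regions with asymptotically exact conditional coverage. In both parts uniformity extends to selection probabilities as small as $\exp\{-o(n^{1/2})\}$, and this range is sharp for the approximation and for the ellipsoid.

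*Key words:* Akaike information criterion; conditional coverage; least favourable distribution; misspecification; post-selection inference; uniform asymptotics.

## 1 Introduction

A confidence region reported for a selected model should keep its coverage given that selection, whatever the unknown parameter may be.

Charkhi & Claeskens (2018) derived the limiting conditional distribution of maximum likelihood estimators after selection by the criterion of Akaike (1973). When a true model exists, their limit is pointwise and depends on the smallest true model. Their uniform results, Propositions 4 and 5, allow misspecification but use the similarity assumption of Vuong (1989), under which all candidates have the same likelihood at their pseudo-true values. Neither setting covers non-zero optional coefficients of order $n^{-1/2}$.

We treat such coefficients, as well as selected models that omit coefficients of any size $o(n^{-1/4})$. For nested models that satisfy the information identity, a new Gaussian inequality shows that their ellipsoid, calibrated at the smallest model, is uniformly valid and has the best possible constant. For arbitrary sets of misspecified submodels of a largest candidate, we remove similarity and allow selection probabilities down to $\exp\{-o(n^{1/2})\}$. In exchange we require more regularity than they do, namely three derivatives and exponential moments.

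Leeb & Pötscher (2003, 2006) showed that pointwise limits after selection can be misleading and that the conditional distribution cannot be estimated uniformly. Pötscher (1995) obtained a uniform coverage result for rectangular regions after sequential testing in normal linear models. The intervals of Berk et al. (2013) and Bachoc et al. (2020) are uniformly valid, but unconditionally. Exact conditional inference builds on the truncated normal pivot of Lee et al. (2016) and on Fithian et al. (2014). It has been developed for information criteria in normal linear models and exponential families by Rügamer & Greven (2018), Garcia-Angulo & Claeskens (2023a,b) and Lin et al. (2023).

The asymptotic theories of Tibshirani et al. (2018), of Andrews et al. (2021), who treat quadratic selection events, and of Rasines & Young (2026) give no conditional guarantee when the selection probability tends to zero. The last paper names this case as a direction for further work. Rare events have been handled for randomized selection rules (Tian & Taylor, 2018; Panigrahi, 2023); for instance, Wang et al. (2024) allow standardized parameters of order $o(n^{1/6})$. Here the selection is not randomized, and the omitted standardized parameters may be of order $o(n^{1/4})$.

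We begin with nested models, continue with non-nested models, and then allow all models to be misspecified. The assumptions and proofs are collected in the Appendix.

## 2 Uniform inference in nested models

### 2.1 The selection region

Let $Y_1,\ldots,Y_n$ be independent, with a joint distribution $G$ that may depend on $n$. The largest model has log-likelihood $\ell(\theta)=\sum_i\ell_i(\theta;Y_i)$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$. A model is a subset $N$ of $F=\{1,\ldots,d\}$. Its parameter set is $\Theta\cap V_N\neq\emptyset$, where $V_N=\{\theta:\theta_j=0,\ j\notin N\}$, and its maximum likelihood estimator is $\hat\theta_N$. The candidate set $\mathcal M$ is fixed, has at least two members and, except in Corollary 2, contains $F$. The selected model $M_{\rm AIC}$ minimizes $-2\ell(\hat\theta_N)+2|N|$ over $\mathcal M$, with ties broken arbitrarily.

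Fix a non-empty $M\in\mathcal M$ and write $S=\{M_{\rm AIC}=M\}$. Let $\vartheta$ and $\vartheta_M^*$ maximize the expected log-likelihood in $F$ and in $M$. The target is $\vartheta_M^*$, which is the true parameter whenever $M$ is correct. Define
$$Q=-n^{-1}E\nabla^2\ell(\vartheta),\qquad J=n^{-1}{\rm var}\{\nabla\ell(\vartheta)\},\qquad \Sigma=Q^{-1}JQ^{-1},\qquad \hat Q=-n^{-1}\nabla^2\ell(\hat\theta_F).$$
Sections 2 and 3 use the information identity $J=Q$, which holds in a correctly specified regular largest model.

Take any sequence $\epsilon_n\to0$ with $\epsilon_nn^{1/2}\to\infty$. Let $\mathcal G_n(M)$ consist of all $G$ that satisfy the regularity assumptions A1–A3 of the Appendix and
$${\rm pr}_G(S)\ge\exp(-\epsilon_nn^{1/2}).\tag{1}$$
By Lemma 2, condition (1) holds for large $n$ whenever $\vartheta$ is within $O(n^{-1/2})$ of $V_M$.

Write $\|z\|_Q^2=z^\top Qz$. Let $P_N$ be the $Q$-orthogonal projection on $V_N$ and put $D_N(z)=\|z-P_Nz\|_Q^2$. The selection region is $\mathcal A_M=\{z:\Delta(z)\le0\}$, where
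$$\Delta(z)=\max_{N\in\mathcal M\setminus\{M\}}\{D_M(z)+2|M|-D_N(z)-2|N|\}.$$
Proposition 4 below approximates the distribution of $n^{1/2}(\hat\theta_M-\vartheta_M^*)$ given $S$ by that of
$$P_M(Z-\mu)\ \text{ given }\ Z\in\mathcal A_M,\qquad Z\sim N_d(\mu,\Sigma),\quad \mu=n^{1/2}\vartheta.\tag{2}$$
The difficulty is that $\mu$ cannot be estimated consistently.

### 2.2 Distributional results

Let the candidates be $M_0\subset\cdots\subset M_K=F$ with $|M_j|=a+j$, let $M=M_p$ and let $J=Q$. In a $Q$-orthonormal basis adapted to this sequence, the coordinates of $Z$ are independent with unit variance. Comparisons with larger models involve only coordinates outside $V_M$ and do not affect (2). The remaining constraints are
$$\sum_{i=j}^p(z_{a+i}^2-2)\ge0\qquad(j=1,\ldots,p).\tag{3}$$
The following inequality applies to these and to more general constraints. A family of sets is called laminar if any two members are nested or disjoint.

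**Proposition 1.** *Let $\mathcal D$ be a laminar family of non-empty subsets of $\{1,\ldots,k\}$, let $c_D\ge0$, and let $A=\{z\in\mathbb R^k:\sum_{i\in D}z_i^2\ge c_D\text{ for all }D\in\mathcal D\}$. If $\varepsilon\sim N_k(0,I_k)$, then for every $\mu\in\mathbb R^k$ and every $q$,*
$${\rm pr}(\|\varepsilon\|^2>q\mid\mu+\varepsilon\in A)\le{\rm pr}(\|\varepsilon\|^2>q\mid\varepsilon\in A).\tag{4}$$

The main step shows that, given $\varepsilon\in A$ and the value of $\|\varepsilon\|$, the mean of $\exp(\mu^\top\varepsilon)$ increases with $\|\varepsilon\|$. This is in the spirit of the monotonicity theorem of Efron (1965). That theorem needs log-concave densities and so does not apply to $\chi_1^2$ variables.

### 2.3 Confidence regions

For $0<\alpha<1$, let $q_\alpha$ be the $1-\alpha$ quantile of $\|\varepsilon\|^2$, where $\varepsilon\sim N_{a+p}(0,I_{a+p})$ is conditioned to satisfy (3). Define
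$$C(q)=\{\theta\in V_M:n(\hat\theta_M-\theta)^\top\hat Q(\hat\theta_M-\theta)\le q\}.$$

**Proposition 2.** *Let the models be nested, and let $\mathcal G_n'\subseteq\mathcal G_n(M)$ be any class on which $J=Q$. Then*
$$\liminf_{n\to\infty}\ \inf_{G\in\mathcal G_n'}{\rm pr}_G\{\vartheta_M^*\in C(q_\alpha)\mid M_{\rm AIC}=M\}\ge1-\alpha.\tag{5}$$
*If for all large $n$ the class contains a distribution with $\vartheta\in V_{M_0}$, then the infimum converges to $1-\alpha$, and (5) fails for every constant smaller than $q_\alpha$.*

The constant $q_\alpha$ is that of Charkhi & Claeskens (2018, Corollary 2) when the smallest model is true. For $a=1$, $p=2$ and $\alpha=0.05$, their simulated value is 12.17, against the naive 7.81. They argued from an inclusion of selection regions that this choice is conservative at other fixed parameters. An inclusion of conditioning events does not by itself order conditional quantiles. Proposition 1 supplies the ordering, also for local parameters and underparametrized selections.

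## 3 Uniform inference in general sets of models

### 3.1 Tree-structured sets

**Definition 1.** *The set $\mathcal M$ is an orthogonal tree if there are a $Q$-orthogonal decomposition $\mathbb R^d=E_0\oplus\cdots\oplus E_K$ and a rooted forest on $\{1,\ldots,K\}$ such that the spaces $V_N$, $N\in\mathcal M$, are exactly the sums $E_0\oplus\bigoplus_{j\in O}E_j$. Here $O$ ranges over the sets of nodes that contain the parents of their members.*

A nested sequence, with steps of any size, is an orthogonal tree for every $Q$. All-subsets selection among orthogonal variables corresponds to a forest without edges. Other examples are separate order selection in several orthogonal groups of regressors and the pruning of an orthogonal wavelet tree.

Let $M$ correspond to $O$, and let $O_j$ consist of $j\in O$ and its descendants in $O$. With independent standard normal vectors $\varepsilon_i$ of dimension $\dim E_i$, define $q_\alpha$ as the $1-\alpha$ quantile of $\sum_{i\in O\cup\{0\}}\|\varepsilon_i\|^2$ given
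$$\sum_{i\in O_j}(\|\varepsilon_i\|^2-2\dim E_i)\ge0\qquad(j\in O).\tag{6}$$

**Corollary 1.** *With this $q_\alpha$ and with $V_{M_0}=E_0$, Proposition 2 remains true if $\mathcal M$ is an orthogonal tree for every $G\in\mathcal G_n'$, where the forest, the dimensions and $O$ do not depend on $G$.*

### 3.2 Correlated variables and linear combinations

Calibration at $\mu=0$ is not valid in general. In both cases below the selected model is the largest one, so the failure is not caused by underselection.

**Proposition 3.** *Consider (2) with $\Sigma=Q^{-1}$ and $M=F$.*

*(i) Let $d=3$, let $\mathcal M$ contain all subsets, and let $q$ be the $0.95$ quantile of $\|Z\|_Q^2$ given $Z\in\mathcal A_F$ at $\mu=0$. There are $Q$ and $\mu$ for which ${\rm pr}(\|Z-\mu\|_Q^2\le q\mid Z\in\mathcal A_F)=0$.*

*(ii) Let $Q=I_d$, let $\emptyset\in\mathcal M$, and put $u=d^{-1/2}(1,\ldots,1)^\top$. At $\mu=0$, each fixed quantile of $|u^\top Z|$ given $Z\in\mathcal A_F$ is bounded in $d$. However, for $t\le d^{1/2}/100$,*
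$$\inf_\mu{\rm pr}\{|u^\top(Z-\mu)|\le t\mid Z\in\mathcal A_F\}\le\exp(-d/10^4).$$

Thus, even in nested models, an interval for a linear combination cannot in general be calibrated at the smallest model. For orthogonal trees one may project $C(q_\alpha)$, which gives simultaneous coverage for all linear combinations. Section 4.2 gives a construction for arbitrary sets of models.

## 4 Inference under misspecification without similarity

### 4.1 Approximate conditional distribution

We now place no structure on $\mathcal M$ other than $F\in\mathcal M$, and we do not assume $J=Q$.

**Proposition 4.** *With $Z$ and $\mu$ as in (2), and with $\mathcal C$ ranging over the convex Borel subsets of $V_M$,*
$$\lim_{n\to\infty}\sup_{G\in\mathcal G_n(M)}\sup_{\mathcal C}\Big|{\rm pr}_G\{n^{1/2}(\hat\theta_M-\vartheta_M^*)\in\mathcal C\mid M_{\rm AIC}=M\}-{\rm pr}\{P_M(Z-\mu)\in\mathcal C\mid Z\in\mathcal A_M\}\Big|=0.$$

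Under similarity $\mu$ belongs to every $V_N$, so $\mathcal A_M-\mu=\mathcal A_M$ and $\mu$ disappears from the approximation. This is the situation of Charkhi & Claeskens (2018, Proposition 4).

Without similarity there may be no valid constant critical value. Take $d=2$, $M=\{1\}$, $\mathcal M=\{M,F\}$, $Q=I_2$ and $\Sigma_{12}\ne0$. Selection means $Z_2^2\le2$. The conditional mean $\Sigma_{12}(Z_2-\mu_2)/\Sigma_{22}$ of $Z_1-\mu_1$ is then unbounded in $\mu_2$.

### 4.2 Confidence regions

Let $R$ be a fixed $k\times d$ matrix that maps $V_M$ onto $\mathbb R^k$. The target $R\vartheta_M^*$ may be a single linear combination or the whole parameter of $M$. Put
$$T=RP_M,\qquad\Psi=T\Sigma T^\top,\qquad\Gamma=\Sigma T^\top\Psi^{-1}.$$
Following Lee et al. (2016) and Fithian et al. (2014), we condition on the part of $Z$ that is independent of $TZ$. With $\varepsilon\sim N_k(0,\Psi)$, this leads to
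$$\Pi(z,e)={\rm pr}\{\varepsilon^\top\Psi^{-1}\varepsilon\le e^\top\Psi^{-1}e\mid z+\Gamma(\varepsilon-e)\in\mathcal A_M\}.$$

Let $\hat J=n^{-1}\sum_i\nabla\ell_i(\hat\theta_F)\nabla\ell_i(\hat\theta_F)^\top$ and $\hat\Sigma=\hat Q^{-1}\hat J\hat Q^{-1}$. Let $\hat\Pi$ be $\Pi$ with $(Q,\Sigma)$ replaced everywhere by $(\hat Q,\hat\Sigma)$, and set it to one when it is undefined. The confidence region is
$$C_\alpha^*=\big\{t\in\mathbb R^k:\hat\Pi\big(n^{1/2}\hat\theta_F,\ n^{1/2}(R\hat\theta_M-t)\big)\le1-\alpha\big\}.$$

**Proposition 5.** *Let $\mathcal G_n^*$ consist of the distributions in $\mathcal G_n(M)$ that satisfy A4, as is the case for identically distributed observations or a correct largest model. Then*
$$\lim_{n\to\infty}\sup_{G\in\mathcal G_n^*}\sup_{0<\alpha<1}\big|{\rm pr}_G(R\vartheta_M^*\in C_\alpha^*\mid M_{\rm AIC}=M)-(1-\alpha)\big|=0.$$

The form of the pivot is known. The contribution is its validity for non-normal likelihoods and rare selections, with both matrices estimated from the data that were used to select.

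The encompassing model need not be a candidate if $M$ is locally adequate.

**Corollary 2.** *If $F\notin\mathcal M$, Propositions 4 and 5 hold with $\mathcal G_n(M)$ replaced by the distributions that satisfy A1–A3 and $n^{1/2}{\rm dist}(\vartheta,V_M)\le C_0$, for any fixed $C_0$.*

### 4.3 Sharpness of the range

The sequence $\epsilon_n$ in (1) cannot be replaced by a positive constant, however small.

**Proposition 6.** *Let $F$ be the normal model with variance $\theta_1\in[1/2,2]$ and mean $\theta_2\in[-1,1]$. Let $M=\{1\}$ and $\mathcal M=\{M,F\}$, and let $Y_i\sim N(bn^{-1/4},1)$ with $b>0$. Then A1–A4 hold for large $n$, $J=Q$, and $\log{\rm pr}(S)\sim-b^2n^{1/2}/2$. Given $S$, the first component of $n^{1/2}(\hat\theta_M-\vartheta_M^*)$ converges in distribution to $N(-b^2,2)$, whereas (2) gives $N(0,2)$. The conclusions of Propositions 2 and 4 therefore fail along this sequence.*

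## 5 Discussion and extensions

For nested models and orthogonal trees with $J=Q$, uniform conditional coverage requires neither knowledge of the true order nor an optimization over local parameters. For other sets of models, and under misspecification, $C_\alpha^*$ removes the local parameters by conditioning. We have not studied the size of $C_\alpha^*$; intervals based on truncated normal pivots can be long (Kivaranovic & Leeb, 2021).

The asymptotic results concern fixed dimension and independent observations. They do not cover diverging penalties such as that of the Bayesian information criterion. We do not know whether Corollary 1 extends to orthogonal hierarchies in which a term has several parents, as interactions do.

## Appendix

The constant $\kappa>0$ is the same for all $n$ and $G$.

**A1** Each $\ell_i$ is three times continuously differentiable in a neighbourhood of $\Theta$. Its partial derivatives of orders one to three are bounded on $\Theta$ by $H_i=H_i(Y_i)$, where $E\exp(\kappa H_i)\le1/\kappa$.

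**A2** The ball of radius $\kappa$ around $\vartheta$ lies in $\Theta$, and $\bar\ell(\theta)=n^{-1}E\{\ell(\theta)-\ell(\vartheta)\}\le-\kappa\|\theta-\vartheta\|^2$ on $\Theta$.

**A3** The smallest eigenvalue of $J$ is at least $\kappa$.

**A4** For every $i$, $E\nabla\ell_i(\vartheta)=0$.

Assumption A4 is needed only to estimate $J$. Below, $c$ and $C$ are positive constants that do not depend on $n$ or $G$. By A1–A3, $Q\ge2\kappa I_d$ and the eigenvalues of $Q$ and $\Sigma$ lie in $[c,C]$. Uniform statements are proved along arbitrary sequences $G=G_n$.

Besides the inequalities of Bernstein and Rosenthal, we use two published results.

* Integrating a log-concave function over some of its arguments gives a log-concave function (Prékopa, 1973).
* For each $t>0$, a sum of independent centred vectors in $\mathbb R^d$ with norms at most $b$ can be coupled with a centred normal vector of the same covariance so that their distance exceeds $t$ with probability at most $C_1d^2\exp\{-C_2t/(d^2b)\}$. Here $C_1$ and $C_2$ are universal positive constants (Zaitsev, 1987; see Berthet & Mason, 2006, inequality (1.1)).

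### The Gaussian inequality

*Proof of Proposition 1.* Every set $A$ of the stated form is built from copies of $\mathbb R$ by two operations: products $A_1\times A_2$, and cuts $A\cap\{\|z\|^2\ge b\}$. Define
$$g(t)={\rm pr}(\varepsilon\in A\mid\log\|\varepsilon\|^2=t),\qquad\psi(t)=E\{\exp(\mu^\top\varepsilon)\mid\log\|\varepsilon\|^2=t,\ \varepsilon\in A\},$$
the latter where $g(t)>0$. The function $g$ is nondecreasing, since $\lambda A\subseteq A$ for $\lambda\ge1$. We prove jointly, by induction on the construction, that

(a) $g$ is log-concave;

(b) $\psi$ is nondecreasing for every $\mu$;

(c) inequality (4) holds.

For $A=\mathbb R$ we have $g=1$, $\psi(t)=\cosh(\mu e^{t/2})$ and equality in (4).

*Cuts.* Let $A'=A\cap\{\|z\|^2\ge b\}$. The cut multiplies $g$ by the indicator of a half-line and leaves $\psi$ unchanged where it is defined, so (a) and (b) persist.

The law of $\log\|\mu+\varepsilon\|^2$ given $\mu+\varepsilon\in A$ has density proportional to $\psi$ with respect to the same law at $\mu=0$. By (b) it is stochastically larger than that law. Combining this with (c) for $A$ gives, for $q\ge b$,
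$${\rm pr}(\|\varepsilon\|^2>q\mid\mu+\varepsilon\in A')\le\frac{{\rm pr}(\|\varepsilon\|^2>q\mid\mu+\varepsilon\in A)}{{\rm pr}(\|\mu+\varepsilon\|^2\ge b\mid\mu+\varepsilon\in A)}\le\frac{{\rm pr}(\|\varepsilon\|^2>q\mid\varepsilon\in A)}{{\rm pr}(\|\varepsilon\|^2\ge b\mid\varepsilon\in A)}.$$
The last ratio equals ${\rm pr}(\|\varepsilon\|^2>q\mid\varepsilon\in A')$. For $q<b$ that probability is one. Hence (c) holds for $A'$.

*Products.* Let $A=A_1\times A_2$, with dimensions $k_j$ and functions $g_j,\psi_j$. The two blocks remain independent after conditioning, and stochastic order is preserved by convolution. This gives (c).

Put $y=\log(\|\varepsilon_1\|^2/\|\varepsilon_2\|^2)$, $a_1(y)=-\log(1+e^{-y})$ and $a_2(y)=-\log(1+e^y)$. Both $a_j$ are concave, with $a_1$ increasing and $a_2$ decreasing. Given $\log\|\varepsilon\|^2=t$, we have $\log\|\varepsilon_j\|^2=t+a_j(y)$, and $y$ has the log-concave density $p(y)\propto\exp\{k_1a_1(y)/2+k_2a_2(y)/2\}$. Define
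$$p_{u,v}(y)=p(y)\,g_1\{u+a_1(y)\}\,g_2\{v+a_2(y)\}.$$
Since $\log g_j$ is concave and nondecreasing, $p_{u,v}(y)$ is log-concave in $(u,v,y)$. Prékopa's theorem applied to $g(t)=\int p_{t,t}(y)\,dy$ gives (a).

To prove (b), we first show that $u+a_1(y)$, with $y$ drawn from the normalized $p_{u,v}$, increases stochastically in both $u$ and $v$.

For $v'>v$, the ratio $g_2\{v'+a_2(y)\}/g_2\{v+a_2(y)\}$ is nondecreasing in $y$, with value $\infty$ where only the denominator vanishes. This follows from the log-concavity of $g_2$ and proves monotonicity in $v$.

Now fix $v$ and let
$$W(x)=\int1\{a_1(y)>x\}\,p(y)\,g_2\{v+a_2(y)\}\,dy.$$
This function is nonincreasing. It is log-concave by Prékopa's theorem, because $\{(x,y):a_1(y)>x\}$ is convex. Write $g_1(x)=\lambda([-\infty,x))$ almost everywhere, for a finite measure $\lambda$ on $[-\infty,\infty)$. The odds of the event $u+a_1(y)>x$ are
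$$\frac{\int W\{\max(x,\tau)-u\}\,\lambda(d\tau)}{\int_{\tau<x}\{W(\tau-u)-W(x-u)\}\,\lambda(d\tau)}.$$
If $W(x-u)=0$ they are zero and cannot decrease. Otherwise divide both integrals by $W(x-u)$. The ratio $W(\tau-u)/W(x-u)$ is nondecreasing in $u$ for $\tau>x$ and nonincreasing in $u$ for $\tau<x$. Hence the odds are nondecreasing in $u$.

It follows that $t+a_1(y)$ increases stochastically with $t$ under the normalized $p_{t,t}$. By symmetry so does $t+a_2(y)$. Let $y_t(\beta)$ be the $\beta$ quantile of this density. Then $t+a_1\{y_t(\beta)\}$ is the $\beta$ quantile of the first variable, and $t+a_2\{y_t(\beta)\}$ is the $1-\beta$ quantile of the second. Both are therefore nondecreasing in $t$. Since the $\psi_j$ are positive and nondecreasing, so is
$$\psi(t)=\int_0^1\psi_1[t+a_1\{y_t(\beta)\}]\,\psi_2[t+a_2\{y_t(\beta)\}]\,d\beta.\qquad\square$$

### Two lemmas

Let $m$ be the $\Sigma^{-1}$-orthogonal projection of $\mu$ on $V_M$, and put
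$$h=\mu-m,\qquad r=1+\|h\|,\qquad f(x)=h^\top\Sigma^{-1}x,\qquad\rho(x)=1+\|x\|^2.$$
The functional $f$ vanishes on $V_M$. The density of $Z-m$ is proportional to $\gamma(x)=e^{f(x)}\phi_\Sigma(x)$, where $\phi_\Sigma$ is the $N_d(0,\Sigma)$ density. For real $\delta$ define
$$U_\delta(x)=e^{\delta\rho(x)}\,1\{\Delta(m+x)\le\delta\rho(x)/r\},$$
which is nondecreasing in $\delta$. With $\mathcal I=\int U_0\gamma$, the law $\nu$ of $Z-m$ given $Z\in\mathcal A_M$ has density $U_0\gamma/\mathcal I$.

Write $x=v+w$ with $v=P_Mx$. The constraints from models $N\supsetneq M$ read $\|P_Nw\|_Q^2\le2(|N|-|M|)$. They define a convex set $B_0$ in the $Q$-orthogonal complement of $V_M$. It contains $\{\|w\|_Q^2\le2\}$ and, because $F\in\mathcal M$, is contained in $\{\|w\|_Q^2\le2d\}$. Let
$$s=\max_{B_0}f,\qquad\Upsilon(\lambda)=\int_{\lambda B_0}e^{f(w)}\,dw,$$
with $s=0$ and $\Upsilon=1$ when $M=F$.

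**Lemma 1.** *Under A1–A3 the following hold.*

*(i) If $\eta\ge0$ and $\Delta(m+x)\le\eta$, then $w\in(1+\eta)B_0$ and $f(x)\le s+Cr\eta$.*

*(ii) We have $\mathcal I\ge c\Upsilon(1)$ and $\Upsilon(1)\ge cr^{-d}e^s$. Under $\nu$, $\|w\|\le C$ and $v$ has density at most $C\exp(-c\|v\|^2)$.*

*(iii) For small $\delta>0$, $\int(U_\delta-U_{-\delta})\gamma\le\omega(\delta)\mathcal I$, where $\omega$ does not depend on $n$ or $G$ and $\omega(\delta)\to0$ as $\delta\downarrow0$.*

*(iv) Let $\Delta'$ be computed from $Q'$. If $\|Q'-Q\|\le\epsilon\le c$ and $\|x'-x\|\le\epsilon\rho(x)^{1/2}$, then*
$$\big|\max\{\Delta'(m+x'),-\rho(x)\}-\max\{\Delta(m+x),-\rho(x)\}\big|\le C\epsilon\rho(x).$$

*Proof.* Part (i) follows from $2(|N|-|M|)\ge2$ and $0\le s\le Cr$.

(ii) If $w_0$ maximizes $f$ on $B_0$, then $w_0+(B_0-w_0)/r\subseteq B_0$, and $f\ge s-C$ on this subset. This bounds $\Upsilon(1)$ from below.

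If $j\in M\setminus N$, then $D_N(z)\ge cz_j^2$. Hence for $w\in B_0$ all constraints with $N\not\supseteq M$ hold as soon as $|m_j+v_j+w_j|\ge C$ for every $j\in M$. The set of such $v$ contains a unit cube at bounded distance from the origin, on which $\phi_\Sigma(v+w)\ge c$. Thus $\mathcal I\ge c\Upsilon(1)$. The density of $\nu$ is then at most $Ce^{-c\|v\|^2}e^{f(w)}1_{B_0}(w)/\Upsilon(1)$, and we integrate out $w$.

(iii) Since $\Upsilon(\lambda)=\lambda^{d-|M|}\int_{B_0}e^{\lambda f}$ and $|f|\le Cr$ on $B_0$,
$$|\log\Upsilon(\lambda)-\log\Upsilon(1)|\le Cr|\lambda-1|\qquad(\lambda\ge1/2).\tag{7}$$
By (i) and (7), the shell $j\le\rho<j+1$ contributes at most $Cj^{d/2}e^{-cj+C\delta j}\Upsilon(1)$ to $\int U_\delta\gamma$. For small $\delta$, the region $\rho\ge L$ therefore contributes at most $Ce^{-cL}\Upsilon(1)$.

Suppose $\delta L\le1/2$ and put $\eta=\delta L/r$. On $\rho<L$,
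$$U_\delta-U_{-\delta}\le C\delta L\,1\{\Delta(m+x)\le\eta\}+1\{-\eta<\Delta(m+x)\le\eta\}.$$
The first term has integral at most $C\delta L\Upsilon(1)$. In the second term $w\in(1+\eta)B_0$, and there are two possibilities.

The first is $w\notin(1-\eta)B_0$, which by (7) contributes at most $C\delta L\Upsilon(1)$. The second is that a term of $\Delta$ with $N\not\supseteq M$ lies in $[-\eta,\eta]$. For $j\in M\setminus N$, that term is a quadratic in $v_j$ whose leading coefficient has modulus at least $c$. It lies in $[-\eta,\eta]$ on a set of length at most $C\eta^{1/2}$, so this case contributes at most $C\eta^{1/2}\Upsilon(1)$.

By (ii), the total is at most $C\{e^{-cL}+(\delta L)^{1/2}\}\mathcal I$. Take $L=\delta^{-1/2}$.

(iv) Because $m\in V_M$, both versions of $D_M$ are at most $C\rho(x)$. A term of $\Delta$ or $\Delta'$ can thus exceed $-\rho(x)$ only if its $D_N$ is at most $C\rho(x)$. The claim follows because the perturbation changes each distance $D_N^{1/2}$ by at most $C\epsilon\{D_N^{1/2}+\rho(x)^{1/2}\}$. $\square$

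The next proof uses Cramér's device of exponential tilting. After tilting, the likelihood ratio on the selection event is essentially bounded by $e^s$, which exceeds its mean $\mathcal I$ by only a power of $r$. A coupling with polynomially small failure probability is then sufficient.

**Lemma 2.** *Let $G=G_n\in\mathcal G_n(M)$. Then $r=o(n^{1/4})$ and $n^{1/2}\vartheta_M^*=P_M\mu+o(1)$. On an enlarged probability space there is a vector $\zeta$ such that, conditionally on $S$, the law of $\zeta$ is within $o(1)$ of $\nu$ in total variation, and*
$$n^{1/2}\hat\theta_F-m-\zeta,\qquad n^{1/2}\hat\theta_M-m-P_M\zeta,\qquad\hat Q-Q$$
*are $o_P(1/r)$. Under A4 so is $\hat\Sigma-\Sigma$. Moreover, $\liminf{\rm pr}(S)>0$ along any sequence that satisfies A1–A3 and has bounded $r$.*

*Proof. Step 1: localization.* Apply Bernstein's inequality on a fixed finite net of $\Theta$, and use the Lipschitz bounds in A1. This gives an event $\Omega_0$, with probability at least $1-Ce^{-cn}$, on which $\sum_iH_i\le Cn$, $-\nabla^2\ell\ge n\kappa I_d$ in a fixed ball around $\vartheta$, and $\ell-\ell(\vartheta)\le-cn$ outside that ball. On $\Omega_0$, for $\theta'=\vartheta+o(1)$, we have $\ell(\theta')=\ell(\vartheta)+o(n)$. Strong concavity then yields
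$$\ell(\theta)\ge\ell(\theta')-2d\quad\Longrightarrow\quad n^{1/2}\|\theta-\theta'\|\le C\{1+n^{-1/2}\|\nabla\ell(\theta')\|\}.\tag{8}$$

On $S$, comparison with $F$ gives $\ell(\hat\theta_M)\ge\ell(\vartheta)-d$. Hence $r\le C\{1+n^{-1/2}\|\nabla\ell(\vartheta)\|\}$ on $S\cap\Omega_0$. Since $r\le Cn^{1/2}$, Bernstein's inequality gives ${\rm pr}(S)\le Ce^{-cr^2}$. By (1), $r=o(n^{1/4})$.

Put $\theta^0=n^{-1/2}m$, which lies in $\Theta\cap V_M$ for large $n$. By A2,
$$\kappa\|\vartheta_M^*-\vartheta\|^2\le-\bar\ell(\vartheta_M^*)\le-\bar\ell(\theta^0)\le Cr^2/n.$$
The components in $M$ of $\nabla\bar\ell(\vartheta_M^*)=-Q(\vartheta_M^*-\vartheta)+O(r^2/n)$ therefore vanish. Thus $n^{1/2}\vartheta_M^*=P_M\mu+O(r^2n^{-1/2})$.

*Step 2: tilting.* Let $\xi=\sum_i\xi_i$ with $\xi_i=n^{-1/2}Q^{-1}\nabla\ell_i(\theta^0)$. Taylor expansion gives
$$E\xi=h+O(r^2n^{-1/2}),\qquad{\rm var}(\xi)=\Sigma+O(rn^{-1/2}).$$
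Define $\tilde G$ by $d\tilde G/dG=e^{-f(\xi)}/a_n$, where $a_n=Ee^{-f(\xi)}$, and let tildes refer to $\tilde G$. The observations remain independent. Since $|f(\xi_i)|\le Crn^{-1/2}H_i$, we have $\tilde E\exp(\kappa H_i/2)\le C$ and $E(d\tilde G/dG)^2\le e^{Cr^2}$. Also, tilting changes the mean of any function of $Y_i$ bounded by a fixed power of $H_i$ by $O(rn^{-1/2})$. Expanding each factor of the density to first order gives
$$\tilde E\xi=E\xi-{\rm var}(\xi)\Sigma^{-1}h+O(r^2n^{-1/2})=o(1).$$
Furthermore $\widetilde{\rm var}(\xi)=\Sigma+o(1)$ and $n^{-1}\tilde E\nabla^2\ell(\theta^0)=-Q+O(rn^{-1/2})$.

Put
$$\Lambda=1+\|\xi\|+n^{-1/2}\|\nabla^2\ell(\theta^0)-\tilde E\nabla^2\ell(\theta^0)\|,\qquad\Omega=\Omega_0\cap\{\Lambda\le n^{1/4}\}.$$
Bernstein's inequality gives $\widetilde{\rm pr}(\Lambda>t)\le Ce^{-ct^2}$ for $t\le n^{1/2}$. Under $G$, the two normalized sums in $\Lambda$ have means $O(r)$. Hence ${\rm pr}(\Omega^c)\le C\exp(-cn^{1/2})=o\{{\rm pr}(S)\}$. By the Cauchy–Schwarz inequality, $\widetilde{\rm pr}(\Omega^c)=O(n^{-d})$.

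*Step 3: the selection event.* On $\Omega$, compare the two functions
$$2\{\ell(\theta^0+n^{-1/2}u)-\ell(\theta^0)\}\qquad\text{and}\qquad\|\xi\|_Q^2-\|\xi-u\|_Q^2.$$
Outside a ball $\|u\|\le C\rho(\xi)^{1/2}$ both are below $-4d$, the first by (8). Inside the ball, their difference and its gradient are bounded by
$$\eta=C\rho(\xi)(r+\Lambda)n^{-1/2}.$$
Model $N$ corresponds to $u\in V_N-m$. The two maxima over this set, each truncated below at $-4d$, thus differ by at most $\eta$. The second maximum is $\|\xi\|_Q^2-D_N(m+\xi)$. For $N=M$ both maxima are nonnegative. As all penalties lie in $[0,2d]$, it follows that
$$S\ \Longrightarrow\ \Delta(m+\xi)\le2\eta,\qquad\quad\Delta(m+\xi)<-2\eta\ \text{ and }\ \eta<1\ \Longrightarrow\ S.\tag{9}$$
The score equations also give
$$\|n^{1/2}\hat\theta_N-m-P_N\xi\|\le C\eta\qquad(N=M,F).\tag{10}$$

*Step 4: coupling.* Under $\tilde G$, apply Zaitsev's inequality to the centred versions of $\xi_i1(H_i\le\log^2n)$. Truncation changes the sum with probability $O(n^{-d})$, and changes its mean and covariance by $o(1)$. We obtain a normal vector $\zeta$, with mean $o(1)$ and covariance $\Sigma+o(1)$, such that $\widetilde{\rm pr}(\|\xi-\zeta\|>n^{-1/3})=O(n^{-d})$. Extend ${\rm pr}$ to the enlarged space through the density $a_ne^{f(\xi)}$ with respect to $\widetilde{\rm pr}$.

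Let $\Omega'$ be the part of $\Omega$ on which $\Lambda\le\log n$, $\|\xi-\zeta\|\le n^{-1/3}$, $\sum_iH_i^2\le Cn$, and $n^{-1}\sum_i\nabla\ell_i(\theta^0)\nabla\ell_i(\theta^0)^\top$ is within $n^{-1/3}$ of its tilted mean. Rosenthal's inequality handles the last two conditions, so $\widetilde{\rm pr}(\Omega'^c)=O(n^{-d})$.

On $\Omega'$ we have $\eta=o(1)$ and $r\eta\le o(1)\rho(\zeta)$, and also $rn^{-1/3}\to0$. By (9) and Lemma 1(iv), there is a deterministic $\delta=\delta_n\to0$ such that, on $\Omega'$,
$$e^{f(\zeta)}U_{-\delta}(\zeta)\le e^{f(\xi)}1_S\le e^{f(\zeta)}U_\delta(\zeta).\tag{11}$$
After enlarging $\delta$, the tilted density of $\zeta$ lies between $e^{-\delta\rho}\phi_\Sigma$ and $e^{\delta\rho}\phi_\Sigma$.

On $S\cap\Omega$, Lemma 1(i) and (9) give $f(\xi)\le s+Cr\eta\le s+o(1)\Lambda^2$, because $r(r+n^{1/4})=o(n^{1/2})$. The tail bound for $\Lambda$, and Lemma 1(i) for $\zeta$, now give
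$$\tilde E\{e^{2f(\xi)}1_{S\cap\Omega}\}\le Ce^{2s},\qquad\tilde E\{e^{2f(\zeta)}U_\delta(\zeta)^2\}\le Ce^{2s}.$$
By the Cauchy–Schwarz inequality, $\Omega'^c$ contributes $O(e^sn^{-d/2})$ to the corresponding first moments. This is $o(\mathcal I)$ by Lemma 1(ii). Together with (11) and Lemma 1(iii) at $2\delta$, we obtain, uniformly over Borel sets $\mathcal B$,
$${\rm pr}(\{\zeta\in\mathcal B\}\cap S\cap\Omega)=a_n\mathcal I\{\nu(\mathcal B)+o(1)\},\qquad{\rm pr}(S\cap\Omega\setminus\Omega')=o(a_n\mathcal I).\tag{12}$$

Since ${\rm pr}(\Omega^c)=o\{{\rm pr}(S)\}$, this proves the total variation statement and ${\rm pr}(\Omega'\mid S)\to1$. Given $S$, the vector $\zeta$ is tight by Lemma 1(ii), so (10) gives the claims about the estimators. On $\Omega'$, both $\hat Q-Q$ and, under A4, $\hat J-J$ are $O\{n^{-1/3}+(r+\log n)n^{-1/2}\}=o(1/r)$.

Finally, (12) used condition (1) only through $r=o(n^{1/4})$. If $r$ is bounded, then $\mathcal I\ge c$, and $a_n\ge e^{-f(E\xi)}\ge c$ by Jensen's inequality. Hence $\liminf{\rm pr}(S)>0$. $\square$

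### Proofs of the remaining results

*Proof of Proposition 2 and Corollary 1.* It suffices to treat orthogonal trees. Let $Z_j$ be the component of $Z$ in $E_j$. Since $\Sigma=Q^{-1}$, these components are independent and have identity covariance in $Q$-orthonormal bases. The event $Z\in\mathcal A_M$ says that $O$ maximizes $\sum_{j\in O'}(\|Z_j\|_Q^2-2\dim E_j)$ over the admissible sets $O'$.

Each $O\setminus O_j$ is admissible. For every admissible $O'$, the set $O\cup O'$ is admissible and $O\setminus O'$ is a disjoint union of sets $O_j$. Hence $O$ is optimal if and only if the $Z_i$ satisfy (6) and no admissible superset of $O$ is better. The second condition involves only components outside $V_M$ and can be dropped from the conditioning.

The sets $O_j$ form a laminar family. Proposition 1 therefore gives
$${\rm pr}\{\|P_M(Z-\mu)\|_Q^2\le q\mid Z\in\mathcal A_M\}\ge F_0(q),$$
where $F_0$ is the distribution function that defines $q_\alpha$. Equality holds for $\mu\in E_0$. The density of $F_0$ is a chi-squared density times a nondecreasing function, so $F_0$ is continuous, and it is strictly increasing where it is positive.

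For each $\epsilon>0$, Lemma 2 gives $(1-\epsilon)Q\le\hat Q\le(1+\epsilon)Q$ with conditional probability tending to one. Apply Proposition 4, proved below, to the corresponding ellipsoids and let $\epsilon\downarrow0$. The coverage of $C(q)$ is at least $F_0(q)-o(1)$, and it equals $F_0(q)+o(1)$ when $\vartheta\in E_0$. $\square$

*Proof of Proposition 3.* (i) Let $Q^{-1}$ have unit diagonal and off-diagonal entries $\varrho<1$. Then $D_N(z)\ge z_j^2$ for $j\notin N$, with equality when $N=F\setminus\{j\}$. Hence
$$\{\min_jz_j^2\ge6\}\subseteq\mathcal A_F\subseteq\{\min_jz_j^2\ge2\}.$$
At $\mu=0$, the probability of the left-hand set tends to ${\rm pr}(\chi_1^2\ge6)>0.014$ as $\varrho\to1$. Since ${\rm pr}(\chi_3^2>17.5)<0.0006$, we have $q\le17.5$ for $\varrho$ near one.

Take such a $\varrho$ with $35(1-\varrho)\le10^{-4}$, and take $\mu=(-2.8,0,2.8)^\top$. If $e=Z-\mu$ satisfies $\|e\|_Q^2\le17.5$, then $|e_2|<4.2$ and $|e_j-e_2|\le0.01$ for all $j$. Some $j$ has $|\mu_j+e_2|\le1.4$. For this $j$ we get $|Z_j|\le1.41<2^{1/2}$, so $Z\notin\mathcal A_F$.

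(ii) Here $\{\min_jz_j^2\ge2\}\subseteq\mathcal A_F\subseteq\{\|z\|^2\ge2d\}$. Let $\pi(x)={\rm pr}(Z\in\mathcal A_F)$ at $\mu=xu$. The inclusions and Chernoff's bound give
$$0.15^d\le\pi(0)\le e^{-0.15d},\qquad\pi(3d^{1/2})\ge\Phi(3-2^{1/2})^d\ge e^{-0.06d}.$$
At $\mu=0$, sign symmetry and Jensen's inequality for $\exp(\|Z\|^2/4)$ yield
$$E\{(u^\top Z)^2\mid Z\in\mathcal A_F\}=d^{-1}E(\|Z\|^2\mid Z\in\mathcal A_F)\le4d^{-1}\log\{2^{d/2}/\pi(0)\}<9.$$
This proves the first claim.

Let $\beta$ be the infimum in the second claim and put $b=3d^{1/2}/100$. Bounding the normal likelihood ratio on the coverage event gives $\beta\pi(x)\le\exp(tb+b^2/2)\pi(x-b)$. Applying this 100 times gives
$$\beta^{100}e^{0.09d}\le\exp(3td^{1/2}+0.045d)\le e^{0.075d}.\qquad\square$$

*Proof of Proposition 4.* By Lemma 2, given $S$,
$$n^{1/2}(\hat\theta_M-\vartheta_M^*)=P_M(\zeta-h)+o_P(1).$$
Under $\nu$, the vector $P_M(x-h)$ has the distribution (2). By the density bound in Lemma 1(ii), the probability that it lies within $\epsilon$ of the boundary of a convex set tends to zero with $\epsilon$, uniformly over convex sets, $n$ and $G$. The remainder is therefore negligible. $\square$

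*Proof of Proposition 5.* In (2), the vector $e=T(Z-\mu)\sim N_k(0,\Psi)$ is independent of $Z-\Gamma e$. By the probability integral transform, $\Pi(Z,e)$ is uniform on $(0,1)$ given $Z\in\mathcal A_M$. Now put $x=\zeta$ and $e=T(x-h)$. By Lemma 2 it suffices to show that, given $S$, the estimated pivot at the true target differs from $\Pi(m+x,e)$ by $o_P(1)$. Probabilities concerning $x$ alone may be computed under $\nu$.

Write $x_y=x+\Gamma y$ and $g(y)=y^\top\Psi^{-1}(e+y/2)$. The substitution $y=\varepsilon-e$ gives
$$\Pi(m+x,e)=\frac{\int1\{g(y)\le0\}e^{-g(y)}U_0(x_y)\,dy}{\mathcal N(x)},\qquad\mathcal N(x)=\int e^{-g(y)}U_0(x_y)\,dy.$$
The estimated pivot has the same form, with an estimated function $\hat g$ and the indicator that $n^{1/2}\hat\theta_F+\hat\Gamma y$ lies in the estimated selection region.

By Lemma 2, the errors in $m+x$, $Q$, $\Psi$ and $\Gamma$ are $o_P(1/r)$, the error in $e$ is $o_P(1)$, and $e=O_P(r)$. Since $y=T(x_y-x)$, we also have $1+\|y\|^2\le C\rho(x)\rho(x_y)$. Lemma 1(iv) therefore provides a deterministic $\delta=\delta_n\to0$ such that, with conditional probability tending to one, the following hold for all $y$:

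* $|\hat g(y)-g(y)|\le\delta\|y\|(1+\|y\|)$;
* the estimated integrand of the denominator lies between $e^{-g(y)}U_{-\delta}(x_y)$ and $e^{-g(y)}U_\delta(x_y)$.

The numerator and denominator then each change by at most $(\mathcal R_1+\mathcal R_2)\mathcal N(x)$, where
$$\mathcal R_1=\frac{\int e^{-g}(U_\delta-U_{-\delta})(x_y)\,dy}{\mathcal N(x)},\qquad\mathcal R_2=\frac{\int1\{|g|\le\delta\|y\|(1+\|y\|)\}e^{-g}U_0(x_y)\,dy}{\mathcal N(x)}.$$
It remains to show that both have expectation $o(1)$ under $\nu$.

As a function of $y$, $e^{-g(y)}$ is proportional to $\gamma(x_y)$. Integrating over the parallel fibres $\{x_y:y\in\mathbb R^k\}$ shows that, for every measurable $U\ge0$,
$$E_\nu\Big\{\mathcal N(x)^{-1}\int e^{-g(y)}U(x_y)\,dy\Big\}\le\mathcal I^{-1}\int U\gamma.\tag{13}$$
Thus $E_\nu\mathcal R_1\le\omega(\delta)\to0$.

Next draw $x$ from $\nu$, and then $y$ from the density $e^{-g(y)}U_0(x_y)/\mathcal N(x)$. Then $E_\nu\mathcal R_2$ is the probability that $|g(y)|\le\delta\|y\|(1+\|y\|)$. The vector $x_y$ again has law $\nu$, so $(x,y)$ is tight. Let $B=V_M+B_0$. Since $\int_B\gamma\le C\Upsilon(1)\le C\mathcal I$, inequality (13) shows that the ratio $\mathcal N(x)^{-1}\int e^{-g}1_B(x_y)\,dy$ is also tight.

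On the set where this ratio, $\|x\|$ and $\|y\|$ are at most $L$, the joint density of $(v,w,y)$ is at most
$$C_L\,\frac{e^{f(w)}1_{B_0}(w)}{\Upsilon(1)}\ \frac{e^{f(w+\Gamma y)}1_B(w+\Gamma y)}{\int_{\|y'\|\le L}e^{f(w+\Gamma y')}1_B(w+\Gamma y')\,dy'},$$
with $0/0=0$. Here we used that $f$ and $B$ are invariant under shifts in $V_M$, and that $\phi_\Sigma$ is bounded above and below on bounded sets. The bound does not depend on $v$, and its integral over $w$ and $\|y\|\le L$ is at most $C_L$.

For fixed $w$ and $y\ne0$, the function $g(y)/\|y\|=y^\top\Psi^{-1}(Rv-Th+y/2)/\|y\|$ is affine in $v\in V_M$, with gradient of norm at least $c$. The event in question thus confines $v$ to a set of volume at most $C_L\delta$. Letting $n\to\infty$ and then $L\to\infty$ gives $E_\nu\mathcal R_2\to0$. $\square$

*Proof of Corollary 2.* Now $r$ is bounded by assumption, so $ce^{-C\|x\|^2}\le\gamma(x)\le Ce^{-c\|x\|^2}$. The cube argument in Lemma 1(ii), used for $\|w\|_Q^2\le2$, gives $\mathcal I\ge c$. Hence $\nu$ has density at most $Ce^{-c\|x\|^2}$.

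The term of $\Delta$ for model $N$ is a quadratic in $z_j$, for $j$ in the symmetric difference of $M$ and $N$, with leading coefficient of modulus at least $c$. This gives Lemma 1(iii), and Lemma 1(iv) is unchanged. In Lemma 2, part (i) of Lemma 1 served only to bound two second moments. These are now bounded directly, with $s=0$, because $\tilde Ee^{2f(\xi)}\le C$ and $\zeta$ is normal. Thus (12) holds and $\liminf{\rm pr}(S)>0$.

The proofs of Propositions 4 and 5 then apply. In the latter take $B=\mathbb R^d$, so that the joint density of $(x,y)$ is at most $C_L$ on the set considered. $\square$

*Proof of Proposition 6.* Assumption A1 holds with $H_i=C(1+Y_i^2)$. Assumptions A2–A4 follow from the normal Kullback–Leibler divergence and $J=Q={\rm diag}(1/2,1)$. The first component of $\vartheta_M^*$ is $1+b^2n^{-1/2}$.

Let $\hat\sigma^2=n^{-1}\sum_i(Y_i-\bar Y)^2$. Outside an event of probability $O(e^{-cn})$, the restriction to $\Theta$ is inactive. The variance estimator in $M$ is then $\hat\sigma^2+\bar Y^2$, and $S$ coincides almost surely with $\{n^{1/2}|\bar Y|\le k_n\hat\sigma\}$, where $k_n^2=n(e^{2/n}-1)\to2$. As $\bar Y$ and $\hat\sigma$ are independent, the probability of this event given $\hat\sigma$ is
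$$\pi(\hat\sigma)=k_n\hat\sigma\int_{-1}^1\phi(k_n\hat\sigma t-bn^{1/4})\,dt.$$
Comparing integrands gives $|\log[\pi(\hat\sigma)/\{\hat\sigma\pi(1)\}]|\le Cn^{1/4}|\hat\sigma^2-1|$, with $C$ depending on $b$. For large $n$, $E\exp(n^{1/2}|\hat\sigma^2-1|)$ is bounded, so $\pi(\hat\sigma)/\pi(1)\to1$ in mean.

Therefore ${\rm pr}(S)\sim\pi(1)=\exp\{-b^2n^{1/2}/2+O(n^{1/4})\}$, and the exceptional event is negligible. Given $S$, the variable $n^{1/2}(\hat\sigma^2-1)$ still converges to $N(0,2)$, while $n^{1/2}\bar Y^2\to0$ and $\hat Q\to Q$ in probability. Subtracting the target gives the limit $N(-b^2,2)$.

In (2), selection involves only $Z_2$, which is independent of $Z_1$, so the approximating law is $N(0,2)$. Finally, $q_\alpha$ is here the $\chi_1^2$ quantile, so the limiting conditional coverage of $C(q_\alpha)$ is less than $1-\alpha$. $\square$

## References

AKAIKE, H. (1973). Information theory and an extension of the maximum likelihood principle. In *2nd International Symposium on Information Theory*. Budapest: Akadémiai Kiadó, 267–281.

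ANDREWS, I., KITAGAWA, T. & MCCLOSKEY, A. (2021). Inference after estimation of breaks. *Journal of Econometrics* **224**, 39–59.

BACHOC, F., PREINERSTORFER, D. & STEINBERGER, L. (2020). Uniformly valid confidence intervals post-model-selection. *The Annals of Statistics* **48**, 440–463.

BERK, R., BROWN, L., BUJA, A., ZHANG, K. & ZHAO, L. (2013). Valid post-selection inference. *The Annals of Statistics* **41**, 802–837.

BERTHET, P. & MASON, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes–Monograph Series* **51**, 155–172.

CHARKHI, A. & CLAESKENS, G. (2018). Asymptotic post-selection inference for the Akaike information criterion. *Biometrika* **105**, 645–664.

EFRON, B. (1965). Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* **36**, 272–279.

FITHIAN, W., SUN, D. & TAYLOR, J. (2014). Optimal inference after model selection. *arXiv:1410.2597*.

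GARCIA-ANGULO, A. C. & CLAESKENS, G. (2023a). Exact uniformly most powerful post-selection confidence distributions. *Scandinavian Journal of Statistics* **50**, 358–382.

GARCIA-ANGULO, A. C. & CLAESKENS, G. (2023b). Optimal finite sample post-selection confidence distributions in generalized linear models. *Journal of Statistical Planning and Inference* **222**, 66–77.

KIVARANOVIC, D. & LEEB, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* **116**, 845–857.

LEE, J. D., SUN, D. L., SUN, Y. & TAYLOR, J. E. (2016). Exact post-selection inference, with application to the lasso. *The Annals of Statistics* **44**, 907–927.

LEEB, H. & PÖTSCHER, B. M. (2003). The finite-sample distribution of post-model-selection estimators and uniform versus nonuniform approximations. *Econometric Theory* **19**, 100–142.

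LEEB, H. & PÖTSCHER, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? *The Annals of Statistics* **34**, 2554–2591.

LIN, H., TAN, X. & LI, M. (2023). Valid inference for regression with best subset selection. *arXiv:2311.13768*.

PANIGRAHI, S. (2023). Carving model-free inference. *The Annals of Statistics* **51**, 2318–2341.

PÖTSCHER, B. M. (1995). Comment on "The effect of model selection on confidence regions and prediction regions" by P. Kabaila. *Econometric Theory* **11**, 550–559.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* **34**, 335–343.

RASINES, D. G. & YOUNG, G. A. (2026). Local asymptotics of selection models with applications in Bayesian selective inference. *arXiv:2311.08365*, version of March 2026.

RÜGAMER, D. & GREVEN, S. (2018). Selective inference after likelihood- or test-based model selection in linear models. *Statistics & Probability Letters* **140**, 7–12.

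TIAN, X. & TAYLOR, J. (2018). Selective inference with a randomized response. *The Annals of Statistics* **46**, 679–710.

TIBSHIRANI, R. J., RINALDO, A., TIBSHIRANI, R. & WASSERMAN, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. *The Annals of Statistics* **46**, 1255–1287.

VUONG, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica* **57**, 307–333.

WANG, Y., PANIGRAHI, S. & HE, X. (2024). Asymptotically-exact selective inference for quantile regression. *arXiv:2404.03059*.

ZAITSEV, A. YU. (1987). Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments. *Theory of Probability and its Applications* **31**, 203–220.
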